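# Negative and Exact Independence in Argument Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

In argument calculus, an observation can add to the argument for a sentence and can also subtract from it. Argument networks rest on positive independence, which rules out additions only. In this paper, I study negative independence, which rules out subtractions, and exact independence, which rules out both. For negative independence, I give a complete proof system with one rule that operates on sets. I show that implication is EXPTIME-complete, even when every statement mentions all propositions, and that it has no finite axiomatization in the style of the graphoid axioms. For exact independence, I show that implication is coNEXPTIME-complete. Finally, I characterize the networks whose local independences are exact. In these networks d-separation is sound but incomplete, and deciding what the graph entails is coNP-hard. The problem is polynomial when the graph is singly connected or the number of parents is bounded.

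## 1 INTRODUCTION

Probabilistic independence says that an observation leaves a probability unchanged. Darwiche [1993] carried this idea to propositional databases, with arguments in place of probabilities. An observation can enlarge one part of an argument while removing another, so he obtained two notions, +independence and −independence. He developed the first into argument networks and set the second aside after one example. This leaves a natural question: what is the logic of the second notion, and what becomes of the networks if we require arguments to stay unchanged?

In Section 2, I define the notions and describe them in terms of conflicts. In Section 3, I give a complete proof system for negative independence and show that no polynomial-time algorithm decides its implication problem. In Section 4, I determine the complexity of implication for exact independence. And in Section 5, I study networks of exact independences. They reverse the situation familiar from Bayesian networks: the argument for a clause is easy to evaluate on any topology, while the independences that follow from the graph are hard to recognize. Proofs are collected after the conclusion.

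## 2 THREE NOTIONS OF INDEPENDENCE

### 2.1 Arguments

I first recall the definitions of [Darwiche, 1993]. Let $\mathcal L$ and $\mathcal A$ be propositional languages over disjoint finite sets of propositions, and let $V$ be the propositions of $\mathcal L$. An *argument database* $\Delta$ is a set of sentences $\alpha\supset\phi$, with $\alpha\in\mathcal A$ and $\phi\in\mathcal L$, whose only consequences in $\mathcal A$ are valid. The *argument* $\Delta(\phi)$ is the weakest $\alpha\in\mathcal A$ such that $\Delta\cup\{\alpha\}\models\phi$. The *conditional argument* is
$$\Delta(\psi\mid\phi)=\Delta(\phi\supset\psi)\wedge\neg\Delta(\neg\phi).$$

A *term* is a consistent conjunction of literals. A *state* $\hat I$ of $I\subseteq V$ is a term with one literal for each member of $I$, and $\check I$ denotes the negation of a state. A *statement* is a triple $(I,K,J)$ of disjoint subsets of $V$. It is *saturated* when $I\cup K\cup J=V$. I often drop the braces around singletons.

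**Definition 1** *Database $\Delta$ satisfies $(I,K,J)$ <u>positively</u> when*
$$\Delta(\check I\mid\hat K\wedge\hat J)\models\Delta(\check I\mid\hat K)\quad\text{for all }\check I,\hat K,\hat J.$$
*It satisfies the statement <u>negatively</u> when all the converse entailments hold, and <u>exactly</u> when it satisfies it both positively and negatively.*

The positive notion is Darwiche's conditional +independence. The negative notion is his −independence, extended to nonempty $K$. The exact notion is the irrelevance postulated for objection-based causal networks [Darwiche, 1992], up to one convention.[^1] Later work concentrates on the positive notion and its variants [Darwiche, 1997; Lang *et al.*, 2002]. I know of no study of implication for the other two.

[^1]: That paper treats separately the sentences that are rejected under all assumptions. The definitions agree when no state of $V$ is rejected in this way.

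**Example 1** Consider the database
$$a_1\supset(rain\supset wet\_grass),\qquad a_2\supset(rain\supset wet\_street).$$
Given $rain$, the argument for $wet\_grass$ is $a_1$. If we also observe $\neg wet\_street$, it shrinks to $a_1\wedge\neg a_2$. The statement $(wet\_grass,rain,wet\_street)$ holds positively but not negatively.

### 2.2 Conflicts

Each truth assignment $w$ to the propositions of $\mathcal A$ determines a *scenario*: the nonempty set $R$ of states of $V$ that satisfy $\Delta$ together with $w$. A term is a *conflict* of $R$ when no member of $R$ satisfies it. The *section* of $R$ on $S$ at $\hat K$ is the set of states $\hat S$ such that $\hat S\wedge\hat K$ is not a conflict. A section *ignores* $I$ when membership in it does not depend on the values of $I$.

**Theorem 1** *A database satisfies $(I,K,J)$ in a given sense precisely when each of its scenarios meets the corresponding condition for all $\hat I,\hat K,\hat J$:*

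1. *Positively: if $\hat I\wedge\hat K\wedge\hat J$ is a conflict, so is $\hat I\wedge\hat K$ or $\hat K\wedge\hat J$.*
2. *Negatively: if $\hat I\wedge\hat K$ and $\hat K\wedge\hat J$ are conflicts, so is $\hat K$.*
3. *Exactly: the section on $I\cup J$ at $\hat K$ ignores $I$ or ignores $J$.*

The first condition is an embedded multivalued dependency [Fagin, 1977]. The next theorem compares the other two with the graphoid axioms [Pearl, 1988].

**Theorem 2** *Negative independence satisfies symmetry and contraction, and is preserved when any of $I,K,J$ is replaced by a subset. It violates weak union. Exact independence satisfies symmetry, decomposition, weak union, contraction, and intersection.*

Graphoid properties of generalized conditioning are a familiar theme [Wilson, 1994]. My concern is with all the laws that these notions obey.

**Definition 2** *A set of statements $\Sigma$ <u>negatively implies</u> $\tau$ when every database that satisfies $\Sigma$ negatively satisfies $\tau$ negatively. <u>Exact implication</u> is defined likewise.*

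Every nonempty set of states is the only scenario of some database $\{\mathbf{true}\supset\phi\}$. Implication can therefore be tested on single scenarios.

## 3 NEGATIVE INDEPENDENCE

A negative independence turns two conflicts into a third. It turns out that we need only record which propositions the conflicts mention.

**Definition 3** *A <u>cut</u> by $(I,K,J)$ takes a left premise $A\subseteq I\cup K$ and a right premise $B\subseteq K\cup J$, and derives the set $(A\cup B)\cap K$.*

**Theorem 3** *$\Sigma$ negatively implies $(I,K,J)$ precisely when some subset of $K$ can be derived from $I\cup K$ and $K\cup J$ using cuts by members of $\Sigma$.*

**Example 2** Let $\Sigma=\{(i,l,j),(i,j,l)\}$. From $\{i\}$ and $\{j,l\}$, the first statement derives $\{l\}$. From $\{i\}$ and $\{l\}$, the second derives $\emptyset$. Hence $\Sigma$ negatively implies $(i,\emptyset,\{j,l\})$.

This procedure resembles the chase of database theory [Maier *et al.*, 1979]. It may generate exponentially many sets, and the problem is in fact intractable.

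**Theorem 4** *Negative implication is EXPTIME-complete, even when the premises and the conclusion are all saturated.*

Since P differs from EXPTIME, this excludes every polynomial-time criterion, graphical or otherwise, without any unproved assumption.

The cut rule derives sets, whereas the graphoid axioms derive statements. No finite list of rules of the second kind is complete.

**Theorem 5** *For every $m\ge1$, there are a set $\Sigma$ of saturated statements and a saturated statement $\tau$ with the following property. $\Sigma$ negatively implies $\tau$, but $\tau$ cannot be reached from $\Sigma$ by sound inferences that each use at most $m$ statements over the same propositions.*

Theorems of this form are known for embedded multivalued dependencies [Sagiv and Walecka, 1982] and for probability [Studený, 1992]. In both theories, however, saturated statements are the easy case, with a finite axiomatization and a polynomial-time implication test [Beeri, 1980; Geiger and Pearl, 1993].

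## 4 EXACT INDEPENDENCE

An exact independence makes a choice at every state of $K$: which side is to be ignored. There are exponentially many such choices, and other statements can constrain them.

**Theorem 6** *Exact implication is coNEXPTIME-complete.*

The closest result I know is that implication of probabilistic independence among binary variables is coNEXPTIME-hard [Makowski, 2024]. That reduction builds uniform distributions and functional dependencies. The reduction here uses the choices just described to encode Skolem functions.

Saturated premises, which are as hard as any for negative independence, are easy for exact independence.

**Theorem 7** *Let $\Sigma$ be a set of saturated statements. Join two propositions by an edge unless some member of $\Sigma$ has one in its first component and the other in its third. Then $\Sigma$ exactly implies an arbitrary statement $(I,K,J)$ precisely when $K$ meets every path of one or two edges from $I$ to $J$.*

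In a Markov network, $K$ must meet every path. Here longer paths carry no dependence.

## 5 EXACT NETWORKS

Let $\mathcal G$ be a directed acyclic graph over $V$, and let $P_i$ be the parents of node $i$. The *family* of $i$ is $P_i\cup\{i\}$.

**Definition 4** *$\mathcal G$ is an <u>exact network</u> for $\Delta$ when each node is exactly independent of its remaining nondescendants given its parents. $\mathcal G$ <u>entails</u> a statement when every database for which $\mathcal G$ is an exact network satisfies the statement exactly.*

In an argument network, these local independences hold positively [Darwiche, 1993]. Requiring them to hold exactly is a strong restriction, which I now make explicit.

### 5.1 Computing arguments

A *nogood* is a state of the family of some node, called its *owner*. A set of nogoods *defines* the set of states of $V$ that satisfy none of them. It is *admissible* when no two of its members have the same owner and agree on the owner's parents. Two terms *clash* when they give opposite values to some proposition.

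**Theorem 8** *$\mathcal G$ is an exact network for $\Delta$ precisely when every scenario is defined by an admissible set of pairwise clashing nogoods. For the scenario of $w$, one can take the nogoods $\hat P_i\wedge\hat\imath$ such that $\Delta(\neg\hat\imath\mid\hat P_i)$ is true at $w$.*

Pairwise clashing clauses are known as hitting formulas, and their satisfiability can be decided by counting [Iwama, 1989]. Let $|N\setminus\delta|$ be the number of literals of $N$ that are not in $\delta$, and let $[\alpha]_w\in\{0,1\}$ be the value of $\alpha$ at $w$.

**Corollary 1** *Let $\mathcal G$ be an exact network for $\Delta$ and let $\delta$ be a term. Then $\Delta(\neg\delta)$ is true at $w$ precisely when*
$$\sum_{N=\hat P_i\wedge\hat\imath}2^{-|N\setminus\delta|}\,[\Delta(\neg\hat\imath\mid\hat P_i)]_w\ \ge\ 1,$$
*where the sum ranges over all nodes $i$ and all states $N$ of their families that do not clash with $\delta$.*

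The argument for a clause is thus a single threshold function of the local conditional arguments, however many loops the network has.

### 5.2 Reading independences

By Theorem 2 and the soundness of d-separation for graphoids [Verma and Pearl, 1988], a graph entails all its d-separations. For Bayesian networks, nothing else follows from the graph [Geiger *et al.*, 1990]. For exact networks, much more does. Recall that the *moral graph* joins any two nodes that lie in a common family.

**Theorem 9** *A graph $\mathcal G$ entails $(I,K,J)$ whenever $K$ meets every path of one or two edges from $I$ to $J$ in its moral graph.*

*If $\mathcal G$ is singly connected and $O=I\cup K\cup J$, then $\mathcal G$ fails to entail $(I,K,J)$ precisely when there are $i\in I$ and $j\in J$ such that*

1. *$i$ and $j$ lie in the family of one node of $O$, or*
2. *some node $h\notin O$ has a child in $O$, and each of $i,j$ lies in the family of $h$ or in the family of a child of $h$ that belongs to $O$.*

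**Example 3** The chain $a\to b\to c\to d$ entails $(a,\emptyset,d)$. The graph with arcs $a\to c\leftarrow b$ and $c\to d\to e$ entails $(a,e,b)$. Neither statement is a d-separation.

One might expect a similar local test for multiply connected graphs. Unless P = NP, there is no efficient test of any kind.

**Theorem 10** *Deciding whether a directed acyclic graph entails $(I,K,J)$ is coNP-hard, even when $I$ and $J$ are single nodes. For each fixed bound on the number of parents, it is decidable in polynomial time.*

## CONCLUSION

In this paper, I have determined the complexity of implication for negative and exact independence, and I have characterized exact networks. The results support the choice of positive independence as the basis of argument networks. Negative independence is intractable already for saturated statements. Exact independence obeys every graphoid axiom, but its networks cannot carry dependence across more than two edges of the moral graph. I have not determined the precise complexity of entailment from an unrestricted graph: it is coNP-hard and lies in coNEXPTIME.

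## PROOFS

### Theorems 1 and 2

**Proof of Theorem 1.** The sentence $\Delta(\phi)$ is true at $w$ iff every state in the scenario of $w$ satisfies $\phi$. So $\Delta(\neg\hat I\mid\hat K)$ is true iff $\hat I\wedge\hat K$ is a conflict and $\hat K$ is not. Substituting in Definition 1, and noting that extensions of conflicts are conflicts, gives conditions 1 and 2.

An empty section meets all three conditions. For a nonempty section, condition 1 says that it is the product of its projections on $I$ and $J$. Condition 2 says that one of these projections contains all states. Together they are equivalent to condition 3. ∎

For a state $x$ of $V$, write $x_A$ for its restriction to $A$. For an upward closed collection $\mathcal H$ of nonempty subsets of $V$, let $R_{\mathcal H}$ consist of the states whose set of true propositions is not in $\mathcal H$. This set contains the all-false state.

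**Lemma 1** *(a) A scenario satisfies a statement negatively iff, for every $x$, the collection $\{A: x_A\text{ is a conflict}\}$ is closed under cuts by that statement. (b) $R_{\mathcal H}$ satisfies a statement negatively iff $\mathcal H$ is closed under cuts by it.*

*Proof.* (a) Closure gives condition 2 on taking $A=I\cup K$ and $B=K\cup J$. Conversely, let $x_A$ and $x_B$ be conflicts, with $A\subseteq I\cup K$ and $B\subseteq K\cup J$. Suppose some $y\in R$ agrees with $x$ on $(A\cup B)\cap K$. Then $x_I\wedge y_K$ and $y_K\wedge x_J$ are conflicts while $y_K$ is not, so condition 2 fails.

(b) If $x$ has true set $T$, the collection in (a) is $\{A:A\cap T\in\mathcal H\}$. It is closed under cuts whenever $\mathcal H$ is, and it equals $\mathcal H$ when $T=V$. ∎

**Proof of Theorem 2.** Symmetry follows from Theorem 1, and preservation under subsets from Lemma 1(a). For negative contraction, assume $(I,K,J)$ and $(I,K\cup J,L)$. If $\hat I\wedge\hat K$ and $\hat K\wedge\hat J\wedge\hat L$ are conflicts, the second statement makes $\hat K\wedge\hat J$ a conflict, and the first then makes $\hat K$ one. Weak union fails in Example 1, where $(wet\_grass,\emptyset,\{rain,wet\_street\})$ holds negatively because no literal of $wet\_grass$ is ever a conflict.

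For exact independence, decomposition and weak union follow from condition 3. Contraction follows by chaining the equivalences of Definition 1. For intersection, assume $(I,K\cup L,J)$ and $(I,K\cup J,L)$. Then $\gamma=\Delta(\neg\hat I\mid\hat K\wedge\hat J\wedge\hat L)$ depends on neither $\hat J$ nor $\hat L$. Where $\gamma$ is true, every $\hat I\wedge\hat K\wedge\hat J\wedge\hat L$ is a conflict and $\hat K$ is not, so $\Delta(\neg\hat I\mid\hat K)$ is true. Where $\Delta(\neg\hat I\mid\hat K)$ is true, some $\hat K\wedge\hat J\wedge\hat L$ is not a conflict, so $\gamma$ is true. ∎

### Theorems 3, 4 and 5

**Proof of Theorem 3.** Soundness follows from Lemma 1(a). Suppose no subset of $K$ is derivable, and let $\mathcal H$ consist of the supersets of derivable sets. Shrinking the premises of a cut keeps it applicable and can only shrink its result, so $\mathcal H$ is closed under cuts by $\Sigma$. It contains $I\cup K$ and $K\cup J$ but not $K$. By Lemma 1(b), $R_{\mathcal H}$ is a counterexample. ∎

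Theorem 3 provides only two initial sets. The following construction simulates any number of them, and also makes all statements saturated.

A *cut system* consists of a finite set $W$, a collection $\mathcal F$ of nonempty proper subsets called *axioms*, and a set $\Pi$ of statements over $W$ whose first and third components are nonempty. Put $V=W\times\{1,2\}$. For $S\subseteq W$, write $S^1=S\times\{1\}$, $S^2=S\times\{2\}$ and $S^*=S^1\cup S^2$. Let $\tau=(W^1,\emptyset,W^2)$, and let $\Sigma$ contain:

- for each axiom $F$, the *generator* $((W\setminus F)^1,\ F^*,\ (W\setminus F)^2)$;
- for each $(I,K,J)\in\Pi$, the *lift* $(I^*\cup Z^1,\ K^*,\ J^*\cup Z^2)$, where $Z=W\setminus(I\cup K\cup J)$.

All these statements are saturated. Two facts follow from the definition of a cut.

**(L)** No premise of a cut by a lift contains $W^1$ or $W^2$. If its left and right premises contain $S^*$ and $T^*$, then $S\subseteq I\cup K$ and $T\subseteq K\cup J$, and the result contains $((S\cup T)\cap K)^*$.

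**(G)** In a cut by the generator of $F$, the left premise does not contain $W^2$ and the right premise does not contain $W^1$. If either premise contains $S^*$, then $S\subseteq F$ and the result contains $S^*$. If the premises contain $W^1$ and $W^2$, the result is $F^*$.

Let $\mathcal D$ be a collection of subsets of $W$ closed under cuts by $\Pi$. For $t=1,2$, let $\mathcal H_t(\mathcal D)$ consist of the sets that contain $W^t$ or contain some $S^*$ with $S\in\mathcal D$. By (L) and (G), each $\mathcal H_t(\mathcal D)$ is closed under cuts by $\Sigma$. If $\mathcal F\subseteq\mathcal D$, so is their union.

**Lemma 2** *$\Sigma$ negatively implies $\tau$ iff $\emptyset$ is derivable from $\mathcal F$ using cuts by $\Pi$.*

*Proof.* From $W^1$ and $W^2$, generators derive every $F^*$, and lifts then imitate any derivation. Conversely, let $\mathcal D$ be the sets derivable from $\mathcal F$. If $\emptyset\notin\mathcal D$, then $\mathcal H_1(\mathcal D)\cup\mathcal H_2(\mathcal D)$ is closed, contains $W^1$ and $W^2$, and omits $\emptyset$. In both directions, Theorem 3 applies. ∎

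**Proof of Theorem 4.** The derivable sets can be listed in exponential time.

For hardness, I use the theorem that alternating polynomial space equals EXPTIME [Chandra *et al.*, 1981]. A machine and its input translate into a program of polynomial size over Boolean registers, whose labels record the control state and head position. Each label $q$ has one instruction of a kind listed below. We may assume that $q$ differs from its successors, by inserting dummy steps. A failed test rejects, and accepting configurations $(q,x)$ are defined inductively as usual. Let $(q_0,x_0)$ be the initial configuration.

Let $T$ have an element $t_{p,b}$ for each register $p$ and bit $b$, and put $T(x)=\{t_{p,x_p}: p\text{ a register}\}$. The set $W$ consists of $T$, the labels, and markers $e,e_q,f_q$. The cut system is as follows.

| Instruction at $q$ | Axiom | Statements |
|---|---|---|
| accept | $\{q\}$ | none |
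| set $p:=b$, go to $q'$ | $\{e_q,q\}$ | $(\{q',t_{p,b}\},\ \{q\}\cup(T\setminus\{t_{p,0},t_{p,1}\}),\ e_q)$ |
| test $p=b$, go to $q'$ | $\{e_q,q,t_{p,b}\}$ | $(q',\ \{q\}\cup T,\ e_q)$ |
| $q'$ or $q''$ | $\{e_q,q\}$ | $(q',\ \{q\}\cup T,\ e_q)$ and $(q'',\ \{q\}\cup T,\ e_q)$ |
| $q'$ and $q''$ | $\{e_q,f_q,q\}$ | $(q',\ \{f_q,q\}\cup T,\ e_q)$ and $(q'',\ \{q\}\cup T,\ f_q)$ |

Add the axiom $\{e\}$ and the final statement $(\{q_0\}\cup T(x_0),\emptyset,e)$.

By induction on acceptance, each accepting $(q,x)$ has a derivable set $\{q\}\cup S$ with $S\subseteq T(x)$. One cuts the set of the successor against the axiom of $q$. For a conjunction, one then cuts the set of $q''$ against the result. So if $(q_0,x_0)$ accepts, the final statement derives $\emptyset$.

Suppose $(q_0,x_0)$ does not accept. Say that $S\subseteq T$ *secures* $q$ when $(q,x)$ accepts for all $x$ with $S\subseteq T(x)$. Call the following sets *basic*:

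- the axioms;
- $\{q\}\cup S$, where $S$ secures $q$;
- $\{f_q,q\}\cup S$, where $q$ is a conjunction and $S$ secures its successor $q'$.

I claim that the result of a cut of basic sets $A,B$ contains a basic set. The final statement has no basic left premise, so the cut is by a statement $(I,K,J)$ of some label $q$. If $A$ or $B$ lies within $K$, the claim holds. Otherwise $A$ meets $I$ and $B$ meets $J$.

Then $B$ is the axiom of $q$, except when $J=\{f_q\}$, where it is a basic set of the third kind. And $A$ consists of the successor named in $I$ and a set $S$ that secures it, with one exception. For an assignment instruction, $A$ may be $\{q\}\cup S$ with $t_{p,b}\in S$. But then $S$ secures $q'$ as well, since the assignment changes nothing when $x_p=b$.

For an assignment, $t_{p,1-b}\notin S$, so $S\setminus\{t_{p,b}\}$ secures $q$. For a test, $S\cup\{t_{p,b}\}$ secures $q$. For a disjunction, $S$ secures $q$. For a conjunction, the first statement gives a set of the third kind, and the second unites sets that secure $q'$ and $q''$. This proves the claim.

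Hence every derivable set contains a basic set and is nonempty. Lemma 2 completes the reduction. ∎

**Proof of Theorem 5.** Let $W=\{a_1,b_1,\dots,a_m,b_m\}$. Take the pairwise disjoint axioms
$$F_0=\{a_1\},\qquad F_t=\{b_t,a_{t+1}\}\quad(0<t<m),\qquad F_m=\{b_m\}.$$
Let $\Pi$ contain $(a_t,a_{t+1},b_t)$ for $1\le t<m$, and $(a_m,\emptyset,b_m)$. The axioms derive $\emptyset$. All $m+1$ are needed, because the collection of the $F_t$ with $t\ne s$ and the $\{a_t\}$ with $t\le s$ is closed under cuts. Form $\Sigma$ and $\tau$ as above. By Lemma 2, $\Sigma$ implies $\tau$.

Neither $\tau$ nor its mirror image is in $\Sigma$. So it suffices to show that $\tau$ is not implied by any set $\Gamma$ of at most $m$ consequences of $\Sigma$ other than these two.

Call $(I,K,J)\in\Gamma$ *crossing* when it admits a cut with one premise containing $W^1$ and the other containing $W^2$. Such a cut has result $K$. The sets $I\cup K$ and $K\cup J$ are then $W^1\cup K$ and $W^2\cup K$ in some order, and $K\ne\emptyset$ because $\tau$ and its mirror image are excluded. By Theorem 3, $\Sigma$ derives a subset of $K$ from these two sets. The only members of $\Sigma$ that apply to the pair are generators with $K\subseteq F^*$, and there is at most one. This leaves two cases.

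- If there is none, nothing new is derived, so $K$ contains $W^1$ or $W^2$.
- If there is one, then by (L) and (G) every newly derived set contains $F^*$, since $\{F\}$ is closed under cuts. Hence $K=F^*$.

At most $m$ axioms arise from crossing statements in this way. Their closure $\mathcal D$ under $\Pi$ therefore omits $\emptyset$. By Lemma 1(b), each $\mathcal H_t(\mathcal D)$ is closed under cuts by every consequence of $\Sigma$. If two members of $\mathcal H=\mathcal H_1(\mathcal D)\cup\mathcal H_2(\mathcal D)$ do not lie in the same $\mathcal H_t(\mathcal D)$, then one contains $W^1$ and the other $W^2$. A cut of them by $\Gamma$ has its result in $\mathcal H$ by the two cases above. So $R_{\mathcal H}$ satisfies $\Gamma$ and violates $\tau$. ∎

### Theorems 6 and 7

**Proof of Theorem 6.** A counterexample is a set of states of $V$, which can be guessed and checked in exponential time.

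For hardness, I use dependency quantified Boolean formulas. An instance has universal variables $X$, existential variables $y$ with sets $X_y\subseteq X$, and a propositional matrix. It is true when each $y$ can be given a function of $X_y$ so that the matrix holds at every state of $X$. Truth is NEXPTIME-complete [Peterson *et al.*, 2001].

By adding existential variables that depend on all of $X$, we can put the matrix in 3-CNF. In the same way we can make it a conjunction of *constraints*, each saying that exactly one of a set of literals is true. The standard gadget replaces $a\vee b\vee c$ by $\{\neg a,r,s\}$, $\{b,s,t\}$ and $\{\neg c,t,u\}$, with $r,s,t,u$ new. Add the constraint $\{y,\neg y\}$ for every variable, and put $X_x=\{x\}$ for universal $x$.

Let $E$ have a new proposition $e_\ell$ for each literal $\ell$, and regard each constraint $C$ as a subset of $E$. Let $V=X\cup E\cup\{p,q,z\}$. The conclusion is $\tau=(p,\emptyset,q)$, and the premises are:

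1. $(p,z,q)$ and $(p,E,q)$.
2. $(z,p,S)$, for each $S=E\setminus\{e_\ell\}$ with $\ell$ a universal literal, and for each $S=X\cup(E\setminus C)$ with $C$ a constraint.
3. $(e_y,\ \{p\}\cup X_y\cup(E\setminus\{e_y,e_{\neg y}\}),\ e_{\neg y})$, for every variable $y$ of either kind.
4. $(e,\ \{p\}\cup X\cup(E\setminus C),\ C\setminus\{e\})$, for every constraint $C$ and $e\in C$.

I show that the formula is true iff some scenario satisfies the premises and violates $\tau$.

*Suppose the formula is true.* Fix suitable functions. For a state $\xi$ of $X$, let $N(\xi)\subseteq E$ correspond to the literals true at $\xi$, and let $N=\bigcup_\xi N(\xi)$. Define a scenario by these conditions:

- If $q$ is true, then $z$ is false and all of $N$ is true.
- If $p\wedge\xi$ is true, then $z$ is true and some member of $N(\xi)$ is false.

The section on $\{p,q\}$ at $\neg z$ is described by $\neg p$, and the section at $z$ by $\neg q$. At a state of $E$, it is described by $\neg p$ if all of $N$ is true, and by $\neg q$ otherwise. So premises 1 hold and $\tau$ fails.

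The other premises do not mention $q$, and their sections at $\neg p$ contain all states. Consider their sections at $p$. In premises 2, every state of $S$ is possible: make $e_\ell$ false and choose $\xi$ satisfying $\ell$, or make all of $C$ false. In premises 3, given a state $\eta$ of $X_y$, a state of $E$ is excluded iff it makes all of $\bigcup_{\xi\models\eta}N(\xi)$ true. This union contains only one of $e_y,e_{\neg y}$, so the other is ignored. Premises 4 hold because $N(\xi)$ contains only one member of $C$.

*Suppose a scenario satisfies the premises and violates $\tau$.* Exchanging the two values of a proposition affects no statement, so we may rename values freely.

The projection on $\{p,q\}$ is the union of the sections at $z$ and $\neg z$. Each is empty, full, a row or a column of the $2\times2$ square. Since $\tau$ fails, one is a row and the other a column. Rename values so that the missing point is $p\wedge q$. Then $p$ is possible and fixes the value of $z$. By premises 2, every state of each listed $S$ is therefore possible together with $p$.

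Take a member of the scenario with $q$ true, and rename values so that it makes all of $E$ true. The section on $\{p,q\}$ at $\bigwedge E$ contains $\neg p\wedge q$ and omits $p\wedge q$. It must therefore ignore $q$, so $p\wedge\bigwedge E$ is a conflict.

Call $e\in E$ *spare* at a term $\eta$ over $X$ when $p\wedge\eta\wedge\bigwedge(E\setminus\{e\})$ is a conflict. It then remains spare at every extension of $\eta$. By premises 3, one of $e_y,e_{\neg y}$ is spare at each state of $X_y$. For universal $x$, premises 2 prevent either from being spare at both values of $x$. Rename the values of $x$ so that $e_{\neg x}$ is spare at $x$ and $e_x$ is spare at $\neg x$.

At a state $\xi$ of $X$, declare $\ell$ true when $e_\ell$ is not spare. For a constraint $C$, consider the section on $C$ at $p\wedge\xi\wedge\bigwedge(E\setminus C)$. It is nonempty by premises 2 and omits the all-true state, so it depends on some $e\in C$. By premises 4 it ignores the rest of $C$, and hence is described by $\neg e$. Thus $e$ is the only member of $C$ that is not spare.

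All constraints therefore hold, including $\{y,\neg y\}$. The declared value of $y$ is determined by the state of $X_y$, since one of its literals is already spare there. And universal variables receive their values in $\xi$. So the formula is true. ∎

**Proof of Theorem 7.** Let $f$ be the indicator function of a scenario satisfying $\Sigma$, and let $D_af=f|_{a=1}-f|_{a=0}$. If $a$ and $b$ are not adjacent, Theorem 1 shows that $D_af$ does not depend on $b$.

Assume the path condition and fix $\hat K$. Suppose the restricted function depends on some $i\in I$ and some $j\in J$. Since $i$ and $j$ have no common neighbor outside $K$, some point makes both $D_if$ and $D_jf$ nonzero. Since they are not adjacent, varying $i$ and $j$ at that point gives a function $c\pm i\pm j$. This takes three values, which is impossible. So the restricted function ignores $I$ or $J$, and so does the section on $I\cup J$.

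Conversely, if $i\in I$ and $j\in J$ are adjacent, exclude just the states satisfying $i\wedge j$. Otherwise there is a path $i,h,j$ with $h\notin I\cup K\cup J$, and we exclude the states satisfying $i\wedge\neg h$ or $j\wedge h$. Both scenarios violate $(I,K,J)$. The first satisfies $\Sigma$ because no member separates $i$ from $j$. In the second, a member of $\Sigma$ that separates two of $i,h,j$ must separate $i$ from $j$ and condition on $h$. Each of its sections then depends on only one of $i,j$. ∎

### Theorems 8, 9 and 10

**Proof of Theorem 8.** Let $\mathcal G$ be exact, and fix a scenario $R$ and a topological order. The stated nogoods are the conflicts $\hat P_i\wedge\hat\imath$ for which $\hat P_i$ is not a conflict. They form an admissible set, and no member of $R$ satisfies one.

If $x\notin R$, take the shortest initial segment of the order on which $x$ is a conflict, and let $i$ be its last node. Then $x_{P_i}$ is not a conflict, and positive independence makes $x_{P_i\cup\{i\}}$ one. So the nogoods define $R$.

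Distinct nogoods with the same owner clash. Suppose a state $x$ satisfies nogoods of both $j$ and $i$, with $j$ earlier. Apply Lemma 1(a) to their families and the local statement of $i$. It makes $x_{P_i}$ a conflict, which is a contradiction.

Conversely, take an admissible set of pairwise clashing nogoods. If a state of an ancestral set avoids the nogoods owned by that set, admissibility lets us extend it, node by node, to a member of $R$. Let $D$ be the nondescendants of $i$, excluding $i$. The set $D\cup\{i\}$ is ancestral, so only its nogoods affect the section on $\{i\}\cup(D\setminus P_i)$ at $\hat P_i$.

If $i$ owns no nogood extending $\hat P_i$, this section ignores $i$. Otherwise $\hat P_i$ clashes with every nogood owned by $D$, because none of them mentions $i$. The section then ignores $D\setminus P_i$. ∎

**Proof of Corollary 1.** A nogood $N$ that does not clash with $\delta$ excludes a fraction $2^{-|N\setminus\delta|}$ of the states satisfying $\delta$. Different nogoods exclude disjoint sets. ∎

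In the remaining proofs, a scenario is given by nogoods as in Theorem 8. When studying a section at $\hat K$, I discard the nogoods that clash with $\hat K$. Any two remaining nogoods clash outside $K$.

**Proof of Theorem 9.** If the section at $\hat K$ ignores neither side, some remaining nogood mentions $I$ and some mentions $J$. They are equal or share a node outside $K$. This gives a moral path of one or two edges that avoids $K$, and proves the first claim.

Let $\mathcal G$ be singly connected. The incidence graph of nodes and families is then a forest. So two families share at most one node, and three pairwise intersecting families all share the same node. Three terms cannot clash pairwise on one proposition, so there are at most two owners.

Suppose the section at $\hat K$ ignores neither side. If an owner outside $O$ is mentioned by no nogood of another owner, discard its nogoods. This leaves the section unchanged, since that node can be reset to avoid them. Repeat as long as possible. The remaining nogoods still mention some $i\in I$ and some $j\in J$.

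If one owner remains, it is in $O$ and case 1 holds. If two remain, their families share a single node $h\notin K$, and each owner is $h$ or a child of $h$ in $O$. If $h\notin O$, case 2 holds. If $h\in I\cup J$, both owners are in $O$, and case 1 holds with $h$ in place of $i$ or $j$.

For the converse, let a term that mentions its owner stand for all its extensions to the owner's family. In case 1, with the family of $c\in O$, give $c$ the term $i\wedge j\wedge c$. In case 2, let $c$ and $d$ be the nodes whose families contain $i$ and $j$. If $c=d\ne h$, case 1 applies. If $c\ne d$, we may assume $d\ne h$. Give $d$ the term $h\wedge j\wedge d$, and give $c$ the term $\neg h\wedge i\wedge c$, omitting the last literal when $c=h$. If $c=d=h$, give $h$ the term $\neg h\wedge i\wedge j$, and give a child $o\in O$ the term $h\wedge o$.

Each of these sets is admissible and pairwise clashing. In each, the conflicts among the states of $O$ are those satisfying one positive term that mentions both $i$ and $j$. So the section at the all-true state of $K$ ignores neither side. ∎

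**Proof of Theorem 10.** *Bounded number of parents.* Let each node have at most $r$ parents. A violation at $\hat K$ is witnessed by two conflicts over $I\cup K\cup J$. One ceases to be a conflict after a change in $I$, and the other after a change in $J$. By the count in Corollary 1, at most $2^{r+1}$ nogoods fail to clash with each. Keeping only these nogoods preserves the violation. So it suffices to try all sets of at most $2^{r+2}$ nogoods. There are polynomially many, and each mentions a bounded number of nodes and can be checked by enumeration.

*The reduction.* Take a CNF formula with nonempty clauses $C_1,\dots,C_m$. Delete tautologies and insert unit clauses on new variables, so that complementary literals never occur in the same clause or in consecutive clauses. The graph has the following nodes.

- Roots $i$, $j$ and $H=\{h_0,\dots,h_m\}$.
- A node $u$ with parents $H\cup\{i\}$, and a node $v$ with parents $H\cup\{j\}$. Put $M=H\cup\{u,v\}$.
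- Leaves called *tests*. Each literal occurrence in $C_c$ is a test with parents $h_{c-1},h_c$. There are two further tests: $o_u$ with parents $u,h_0$, and $o_v$ with parents $v,h_m$. Two tests are *compatible* unless they are occurrences of complementary literals.
- *Switches* $s_1,\dots,s_n$, one for each pair of compatible tests. A switch is an additional parent of its two tests. The parents of $s_t$ are $M$ and $s_1,\dots,s_{t-1}$.

Incompatible tests have disjoint families. Let $K$ be the set of tests. I show that the formula is satisfiable iff the graph does not entail $(i,K,j)$.

*Suppose the formula is satisfiable.* Choose $o_u$, $o_v$, and one true occurrence in each clause. The chosen tests are pairwise compatible. Let the value of the switch between two of them select one of the two. Give $o_u$ the condition $u\wedge\neg h_0$, give $o_v$ the condition $v\wedge h_m$, and give the test of $C_c$ the condition $h_{c-1}\ne h_c$. A chosen test *fires* when its condition holds and it is selected against every other chosen test. At most one test fires in any state.

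Call a state of $M\cup\{s_1,\dots,s_t\}$ *live* when it has an extension in which a test fires. The states of $M$ that are not live are those with $H$ all false and $u$ false, and those with $H$ all true and $v$ false. Take these nogoods:

- for $u$, the state with $i$ true, $H$ all false and $u$ false;
- for $v$, the state with $j$ true, $H$ all true and $v$ false;
- for $s_t$, each state of its family that is not live although its parent state is live;
- for a chosen test, each state of its family in which it fires and is true.

This set is admissible, since a live parent state has a live extension. No state of $V$ satisfies two nogoods. Indeed, if it is not live on $M$, only the nogood of $u$ or that of $v$ can apply. If it first ceases to be live at $s_t$, only a nogood of $s_t$ applies. If it stays live, only a nogood of the firing test can apply. So the nogoods clash pairwise.

Let all tests be true. The same three cases show that $i\wedge j$ is impossible. But $\neg i\wedge j$ is possible, with $H$ and $u$ false. And $i\wedge\neg j$ is possible, with $H$ true and $v$ false. So $(i,K,j)$ fails.

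*Suppose some section on $\{i,j\}$ at $\hat K$ ignores neither node.* The root $i$ owns no nogood. Otherwise every nogood would have to mention $i$, and none could mention $j$. Likewise $j$ owns none. Hence $u$ and $v$ both own nogoods.

The tests that own remaining nogoods have intersecting families, so they are pairwise compatible. If every clause has such a test, the formula is satisfiable. Suppose instead that $C_c$ has none.

Fix a conflict $\hat\imath\wedge\hat K\wedge\hat\jmath$. The nogoods that do not clash with it partition the states of $M$ and the switches. Let $U$ and $U'$ be the sets of states of $M$ covered by the nogoods of $u$ and of $v$, respectively.

These sets are disjoint. They are also nonempty. For example, any nogood of $u$ clashes within $M$ with every remaining nogood of another owner, so a state of $M$ that agrees with it can be covered only by $u$. Moreover, $U$ is invariant under flipping $v$, and by admissibility no two members of $U$ differ only at $u$. The same holds for $U'$ with $u$ and $v$ exchanged. It follows that

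$(*)$ flipping $u$ in a member of $U$, or $v$ in a member of $U'$, leads outside $U\cup U'$.

Call a remaining nogood *outer* when its owner is a test or lies in $H$. A state of $M$ belongs to $U\cup U'$ iff it clashes with every outer nogood. In one direction, no state is covered twice. In the other, extend the state by setting the switches in order so as to avoid their nogoods. The extension can then be covered only by $u$ or $v$.

Split $M$ into $L=\{u,h_0,\dots,h_{c-1}\}$ and $L'=\{h_c,\dots,h_m,v\}$. No outer nogood mentions both parts. Therefore $U\cup U'$ is the product of a set of states of $L$ and a set of states of $L'$.

Let $x$ combine the $L$-part of a member of $U$ with the $L'$-part of a member of $U'$. Then $x\in U\cup U'$. By $(*)$ and the product form, flipping either $u$ or $v$ in $x$ leads outside $U\cup U'$. But $U$ is invariant under flipping $v$, and $U'$ under flipping $u$. So $x$ belongs to neither set, a contradiction. ∎
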